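# A Fourth-Root Barrier for Selecting Weak Factors with the $L_0$-Fused Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_0$-fused group lasso ($L_0$-FGL) of Kaufmann and Kateri adds a group lasso term to an all-pairs $L_0$ fusion penalty in order to improve factor selection. We determine how large the improvement can be. The setting is logistic regression with $p^4/n\to0$ and independent nominal factors that have weak effects and $K\to\infty$ equally likely levels. We consider global minimizers with non-adaptive weights, and factors whose reference level shares its effect with another level. The *price* of a penalty is the worst-case ratio between the signal it needs to select a factor, at fixed error rates, and a nearly minimax benchmark. Either term of $L_0$-FGL alone has price at least of order $K^{1/2}/\log K$. The best tuning of their sum has price exactly of order $K^{1/4}/\log K$. No sum of a concave function of the Euclidean group norm and a concave all-pairs fusion penalty gets below order $K^{1/4}/(\log K)^{3/2}$. In contrast, the minimum of the two terms of $L_0$-FGL, suitably tuned, has bounded price.

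**Key words:** categorical covariates, group lasso, $L_0$ norm, levels fusion, factor selection, lower bound

## 1 Introduction

A penalized regression method can remove a categorical covariate (factor) from the model in two ways. A group penalty, such as the group lasso (Yuan and Lin, 2006) or its SCAD and MCP variants (Huang et al., 2012), acts on all dummy coefficients together. A fusion penalty acts on the differences between levels, and removes the factor when all levels are fused. Examples are the all-pairs $L_1$ penalty of Bondell and Reich (2009) and the all-pairs $L_0$ penalty, CAS-$L_0$, of Oelker et al. (2015).

Kaufmann and Kateri (2022) asked whether the second, indirect, way is good enough, and proposed $L_0$-FGL, the sum of the group lasso and CAS-$L_0$. Under $p^4/n\to0$, their selection theorem provides a local minimizer that retains all influential factors. It does not control false selections, and the benefit of the added term is supported by simulations. The theory of Stokell et al. (2021), Nowakowski et al. (2022) and Behdin et al. (2026) concerns other estimators. It deals with prediction and with well separated levels, whereas a factor can be detectable long before its levels can be classified.

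The closest earlier work is by Kolar et al. (2011). In a normal means model, their bounds favor the lasso for selecting groups with few active coordinates and the group lasso for dense groups, and they recommend the union of the two selected sets. Sardy et al. (2017) treat the event that a penalized estimate is nonzero as a test, and also combine the lasso and group lasso tests. The minimax detection rates are known from Baraud (2002) and Collier et al. (2017). For signal recovery, Oymak et al. (2015) exhibit settings where a combination of convex penalties is no better in order than its best component. These results do not determine the selection power of a *sum* of a group and a fusion penalty, and we know of no earlier result that does.

We determine this power for independent nominal factors with $K$ equally likely levels and weak effects, using global minimizers and non-adaptive weights. In the worst case, each component of $L_0$-FGL loses a factor of at least $K^{1/2}/\log K$ in signal strength, up to constants. The best tuned sum loses $K^{1/4}/\log K$, provided the reference level shares its effect with another level. The exponent $1/4$ cannot be lowered by giving either component another concave shape. The obstacle is a trade-off between two simple kinds of factor: one with a single deviating level, and one whose levels split into two halves.

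Section 2 introduces the penalties and defines their price. Section 3 contains a reduction to a Gaussian problem, the trade-off, the matching upper bound and the consequences for tuning and fusion. Section 4 concludes, and all proofs are in Appendix A.

## 2 Sums of group and fusion penalties for logistic regression

Consider a binary response and $J$ factors, each with levels $0,\dots,K-1$ and reference level $0$, so that $p=J(K-1)$. For convenience $K$ is even. Write $Hz=z-\bar z\mathbf 1$ for centering, $\mathcal H=H\mathbb R^K$, and $\|\cdot\|$ for the Euclidean norm. We parametrize the model by
$$
\operatorname{logit}\mathbb P(Y=1\mid X)=b+h_n\sum_{j=1}^J\theta_{j,X_j},\qquad \theta_j\in\mathcal H,\qquad h_n=\sqrt{K/(nv)}.
$$
True values carry a star, and $v=e^{b^*}/(1+e^{b^*})^2$. The usual dummy coefficients are $\beta_{j,r}=h_n(\theta_{j,r}-\theta_{j,0})$.

For equally likely levels, the *signal* of factor $j$ is $\|\theta_j^*\|^2=nv\operatorname{Var}(\beta^*_{j,X_j})$. A ratio of required signals is therefore also a ratio of required sample sizes.

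A *penalty* is a lower semicontinuous function $P:\mathcal H\to[0,\infty)$ with $P(0)=0$. It may depend on $n$. The estimator is any global minimizer of $-L_n+\sum_jP(\theta_j)$, where $L_n$ is the log likelihood.

**Definition 2.1.** A *concave sum penalty* has the form $P(\theta)=g(R(\theta))+F(\theta)$, where
$$
R(\theta)=\|\theta-\theta_0\mathbf 1\|,\qquad F(\theta)=\frac1K\sum_{0\le r<s<K}\rho(|\theta_r-\theta_s|),
$$
and $g,\rho:[0,\infty)\to[0,\infty)$ are concave and nondecreasing with $g(0)=\rho(0)=0$.

This covers the group lasso, group SCAD or group MCP, added to all-pairs $L_0$, $L_1$, SCAD or MCP fusion. $L_0$-FGL, with tuning parameters $\lambda_0,\lambda_1$ and constant weights $w_0,w_1$, is the case
$$
g(t)=\lambda t,\qquad \rho(t)=\tfrac12\tau_\rho^2\,1\{t>0\},\qquad \lambda=\lambda_1w_1h_n,\qquad \tau_\rho^2=2K\lambda_0w_0 .
$$

### 2.1 The price of a penalty

The *Gaussian problem* is to minimize $\frac12\|Hz-\theta\|^2+P(\theta)$ over $\theta\in\mathcal H$, where $z=\vartheta+\zeta$ and $\zeta\sim N(0,I_K)$. Zero is a minimizer exactly when $z$ lies in the convex set
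$$
\mathcal C_P=\{z\in\mathbb R^K:\ \langle z,\theta\rangle\le\tfrac12\|\theta\|^2+P(\theta)\ \text{ for all }\theta\in\mathcal H\}.
$$
The selection probability is $\Pi_P(\vartheta)=\mathbb P(\vartheta+\zeta\notin\mathcal C_P)$.

**Definition 2.2.** Fix $\alpha\in(0,1/2)$. A penalty is *admissible* if $\Pi_P(0)\le\alpha$. Let $E_k(P)$ be the infimum of all $E$ with the following property: $\Pi_P(\vartheta)\ge1-\alpha$ whenever $\vartheta\in\mathcal H$, $\|\vartheta\|^2\ge E$, and $\vartheta_r\neq\vartheta_0$ for at most $k$ levels. The *price* of $P$ is
$$
\mathcal L(P)=\max_{1\le k\le K-2}\frac{E_k(P)}{\min\{k\log K,\sqrt K\}}.
$$

The denominator is within a logarithmic factor of the minimax rate for detecting a $k$-sparse Gaussian mean (Collier et al., 2017). Theorem 3.4 shows that one penalty attains it for all $k$. The restriction $k\le K-2$ says that the reference level shares its effect with another level.

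One number will govern the trade-off. For a concave sum penalty put
$$
\tau_\rho=\inf_{t>0}\{t/2+\rho(t)/t\},
$$
which agrees with the notation for $L_0$-FGL. Let $\bar\Phi$ be the standard normal tail function, $\tau_0=40$ and $\tau_K=\bar\Phi^{-1}(1/K)$. For large $K$, let $\tau$ be the point of $[\tau_0,\tau_K]$ nearest to $\tau_\rho$, and set
$$
N=N(P)=K\bar\Phi(\tau)\in[1,K].
$$
Informally, $N$ is the number of levels whose noise alone exceeds the fusion threshold.

## 3 Theoretical Limits of Factor Selection

The regularity conditions are listed in Appendix A.1. Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and on the numbers $\omega$ and $a$ where these appear. The meaning of "large $K$" depends only on the same quantities.

The first theorem transfers selection probabilities from the Gaussian problem to logistic regression.

**Theorem 3.1 (Reduction to the Gaussian problem).** Let (Reg1)–(Reg3) hold.

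(a) For every deterministic sequence of penalties, a global minimizer exists with probability tending to one, and
$$\max_j\big|\mathbb P(\hat\beta_j\ne0)-\Pi_P(\theta_j^*)\big|\to0 .$$

(b) Let $I\subseteq\{1,\dots,J\}$ be deterministic with $|I|/\log K\to\infty$. For $L_0$-FGL,
$$
\sup_{\lambda_0,\lambda_1\ge0}\Big|\frac1{|I|}\sum_{j\in I}\big(1\{\hat\beta_j\neq0\}-\Pi_P(\theta_j^*)\big)\Big|\to0\quad\text{in probability.}
$$

Both statements also hold when $L_0$-FGL is fitted with the non-adaptive nominal weights $2K^{-1}\{(n_j^{(r)}+n_j^{(s)})/n\}^{1/2}$ of Kaufmann and Kateri. Here $n_j^{(r)}$ are the level counts, and $P$ is defined with $w_0=(2/K)^{3/2}$.

*Proof.* See Appendix A.2.

Next consider two kinds of factor, each with two groups of levels. The *spike* $\mu He_1$, with $\mu\ge0$, has one deviating level and signal $\mu^2(1-1/K)$. The *split* $\delta\sigma$, with $\delta\ge0$ and $\sigma\in\{-1,1\}^K\cap\mathcal H$, has signal $K\delta^2$.

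**Theorem 3.2 (Trade-off between spikes and splits).** Fix $\omega>0$ and let $K$ be large. Let $P$ be a concave sum penalty with $\Pi_P(0)\le1/2$, and let $N=N(P)$.

(a) If $\mu^2\le c\sqrt N/\log K$, then $\Pi_P(\mu He_1)\le\Pi_P(0)+\omega$. For $L_0$-FGL this holds whenever $\mu^2\le c\sqrt N$.

(b) If $K\delta^2\le cK/(\sqrt N\log K)$, then $\Pi_P(\delta\sigma)\le\Pi_P(0)+\omega$.

*Proof.* See Appendix A.3.

Taking $\omega<1-2\alpha$ and multiplying the two bounds eliminates $N$. For admissible penalties we obtain
$$
E_1E_{K/2}\ge\frac{cK}{\log^2K}\quad\text{(concave sums)},\qquad E_1E_{K/2}\ge\frac{cK}{\log K}\quad(L_0\text{-FGL}).\tag{3.1}
$$
The corresponding product for the benchmark is only $\sqrt K\log K$. The second inequality in (3.1) is attained along a whole range of tunings.

**Theorem 3.3 (Attainment by $L_0$-FGL).** Fix $a\in(0,2/3)$. For large $K$ there is an admissible $L_0$-FGL penalty with $N=K^a$ and
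$$
E_k\le C\min\Big\{\sqrt N+k\log K,\ \frac K{\sqrt N\log K}\Big\},\qquad1\le k\le K-2 .
$$

*Proof.* See Appendix A.4.

These two theorems lead to the main result.

**Theorem 3.4 (The price of a sum).** Let $K$ be large.

(a) The infimum of $\mathcal L(P)$ over admissible $L_0$-FGL penalties lies between $cK^{1/4}/\log K$ and $CK^{1/4}/\log K$.

(b) Every admissible concave sum penalty has $\mathcal L(P)\ge cK^{1/4}/(\log K)^{3/2}$.

(c) Every admissible group lasso penalty has $\mathcal L(P)\ge c\sqrt K/\log K$. So does every admissible concave sum penalty with $g=0$, including CAS-$L_0$.

(d) With $F$ the $L_0$ fusion term, there is an admissible penalty $P=\min\{\lambda R,F\}$ with $\mathcal L(P)\le C$.

*Proof.* See Appendix A.5.

All signal thresholds used for these bounds are below $K$, so they lie in the range covered by Theorem 3.1. Part (d) realizes the union rule of Kolar et al. (2011) by a single penalty.

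**Remark 3.5 (On the sparse group lasso).** Part (b) also holds for $P(\theta)=\lambda R(\theta)+\tau_\rho\|\theta-\theta_0\mathbf 1\|_1$. Inequality (A.4) below is then immediate with $\xi=\theta-\theta_0\mathbf 1$, and the rest of the proof is unchanged.

In practice the tuning parameters are chosen from the data, for instance by stepwise cross-validation. With sufficiently many factors, no such choice avoids the trade-off. Let $FP$ be the proportion of non-influential factors that are selected, and $FN$ the proportion of influential factors that are missed.

**Theorem 3.6 (Data-driven tuning).** Let (Reg1)–(Reg3) hold and $J/\log K\to\infty$. Suppose that a third of the factors are non-influential, a third are spikes with signal $s_1>0$, and a third are splits with signal $s_2>0$. If $s_1s_2=o(K/\log K)$, then $L_0$-FGL satisfies
$$
\inf_{\lambda_0,\lambda_1\ge0}\max\{FP,FN\}\ge\tfrac13-o_P(1).
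$$

*Proof.* See Appendix A.6.

For example, take $s_1=K^{1/5}$ and $s_2=K^{7/10}$. Then $L_0$-FGL fails even when it is tuned with knowledge of the truth. The penalty of Theorem 3.4(d) keeps both expected rates below $\alpha+o(1)$.

Finally, the gain from the group lasso term is lost if correct fusion is required, even for one arbitrarily strong spike. This statement concerns the Gaussian problem.

**Theorem 3.7 (Selection versus fusion).** Let $K$ be large and let $P$ be an admissible $L_0$-FGL penalty. Suppose that for all sufficiently large $\mu$, with probability at least $1/2$, the Gaussian problem with $\vartheta=\mu He_1$ has a minimizer that fuses all levels other than level $1$. Then $\mathcal L(P)\ge c\sqrt K/\log K$.

*Proof.* See Appendix A.7.

## 4 Conclusion

In the setting studied here, the group lasso term of $L_0$-FGL improves factor selection by a polynomial factor. It lowers the exponent of the price from at least $1/2$ to $1/4$, and no concave sum penalty has a smaller exponent. The remaining loss comes from adding the two terms, since their minimum avoids it.

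The results are asymptotic, and the constants are too large to give guidance for moderate $K$. They do not cover adaptive weights, ordinal factors, or the local solutions returned by a particular algorithm. The logistic upper bounds require independent factors with weak effects. A factor $\sqrt{\log K}$ remains between parts (a) and (b) of Theorem 3.4, and we have not studied the fusion properties of the minimum penalty.

# Appendix

## A Proofs

We use two standard facts about Gaussian tails: $e^{t^2/2}\bar\Phi(t)$ decreases on $[0,\infty)$, and $\varphi(t)/(2t)\le\bar\Phi(t)\le\varphi(t)/t$ for $t\ge1$. In particular, changing $t$ by $O(1/t)$ changes $\bar\Phi(t)$ by a bounded factor. Also $\tau^2\le2\log K$ and $\tau^2N\le K$.

### A.1 Regularity conditions

- **(Reg1)** The observations are i.i.d. The factors are independent and uniform on $\{0,\dots,K-1\}$.
- **(Reg2)** The intercept $b^*$ is fixed, and the effects are weak in the sense that $\|\theta_j^*\|^2\le K$ for all $j$.
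- **(Reg3)** $K\to\infty$ and $p^4/n\to0$.

### A.2 Proof of Theorem 3.1

Two published results are needed.

- The normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $M$ is within $5\sqrt d\,M(1+\log n)/\sqrt n$, in quadratic Wasserstein distance, of the Gaussian law with the same covariance (Zhai, 2018, Theorem 1.1).
- The points of a convex set in $\mathbb R^K$ that lie within distance $t$ of its complement have standard Gaussian measure at most $CK^{1/4}t$ (Ball, 1993; see Bentkus, 2003).

**Step 1: Log likelihood.** Put $d=p+1$ and
$$
\gamma=(\sqrt{nv}\,(b-b^*),\theta_1,\dots,\theta_J),\qquad U_i=(1,\sqrt KHe_{X_{i1}},\dots,\sqrt KHe_{X_{iJ}}).
$$
These vectors lie in the $d$-dimensional space $\mathbb R\times\mathcal H^J$. The $i$-th linear predictor is $b^*+\langle U_i,\gamma\rangle/\sqrt{nv}$. We have $\|\gamma^*\|^2\le2d$, $\|U_i\|^2=d$ and $\mathbb EU_iU_i^T=I$. Hence $\mathbb E\|n^{-1}\sum_iU_iU_i^T-I\|_F^2\le d^2/n$.

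Write $\ell=-L_n$. On the ball $\|\gamma\|\le10\sqrt d$, all linear predictors equal $b^*+O(d/\sqrt n)$. Thus $\|\nabla^2\ell-I\|_{\rm op}=O_P(d/\sqrt n)$ uniformly on this ball.

The score $-\nabla\ell(\gamma^*)$ is a normalized sum of i.i.d. centered vectors of norm at most $\sqrt{d/v}$. Its covariance is within $O(d/\sqrt n)$ of $I$ in operator norm. By Zhai's theorem it can be coupled with a standard Gaussian vector, with error $O_P((d\log n+d^{3/2})/\sqrt n)$. By (Reg3) this is $o_P(d^{-1/4})$.

So there are $Z\sim N(\gamma^*,I)$ and a deterministic $\eta=o(K^{-1/4})$, $\eta>0$, such that with probability tending to one
$$
\|Z\|\le3\sqrt d,\qquad\sup_{\|\gamma\|\le10\sqrt d}\|\nabla\ell(\gamma)-(\gamma-Z)\|\le\eta .\tag{A.1}
$$

**Step 2: Penalty.** Assume (A.1). Then $\ell(\gamma)>\ell(0)$ for $\|\gamma\|=7\sqrt d$, and by convexity also beyond this sphere. Hence, for every penalty, minimizers exist and have norm at most $7\sqrt d$.

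Define $\mathcal C_P^t$ like $\mathcal C_P$, with $t\|\theta\|$ added to the right side. Within the ball of (A.1), changing block $j$ from $0$ to $\theta$ changes $\ell$ by $\frac12\|\theta\|^2-\langle Z_j,\theta\rangle$, up to an error $\eta\|\theta\|$. Therefore, simultaneously for all $P$ and $j$,
$$
Z_j\in\mathcal C_P^{-2\eta}\ \Rightarrow\ \hat\beta_j=0,\qquad Z_j\notin\mathcal C_P^{2\eta}\ \Rightarrow\ \hat\beta_j\ne0 .\tag{A.2}
$$
For the first implication, replace $\hat\theta_j$ by $0$. For the second, replace $0$ by a vector $\theta$ that violates the defining inequality. This vector has norm at most $6\sqrt d$, so the competitor stays in the ball.

The set $\mathcal C_P^{-t}$ consists of the points whose closed $2t$-ball lies in the convex set $\mathcal C_P^t$. Hence $\mathbb P(Z_j\in\mathcal C_P^t\setminus\mathcal C_P^{-t})\le CK^{1/4}t$, and (a) follows.

For the weights based on level counts, $\mathbb E\sum_{j,r}(Kn_j^{(r)}/n-1)^2\le JK^2/n$. They therefore change the penalty by a factor $1+O_P(d/\sqrt n)$, uniformly. Both vectors used for (A.2) have penalty at most $4\sqrt d\|\theta\|$. The change is thus $O_P(d^{3/2}/\sqrt n)\|\theta\|$, which can be absorbed in $\eta$.

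**Step 3: Uniformity in the tuning.** For $L_0$-FGL, optimizing over the length of $\theta$ shows that $z\in\mathcal C_P^t$ if and only if
$$
\langle z,e\rangle\le\lambda R(e)+\tau_\rho\sqrt{\nu(e)/K}+t\quad\text{for all unit }e\in\mathcal H .
$$
Here $\nu(e)\in[K-1,K^2]$ counts the unequal pairs, and $1\le R(e)\le\sqrt K$.

If $\max\{\lambda,\tau_\rho\}\ge6\sqrt K$, then $\mathcal C_P^{-2\eta}$ contains $\{\|Hz\|\le3\sqrt K\}$. Over these tunings, both the selection frequency and $\Pi_P(\theta_j^*)$ tend to zero uniformly.

Cover the other tunings by a grid of mesh $1/K$, which has $O(K^3)$ points. If $P'$ is the grid point nearest to $P$ and $t=2\eta+2K^{-1/2}$, then
$$\mathcal C_{P'}^{-t}\subseteq\mathcal C_P^{-2\eta}\subseteq\mathcal C_P^{2\eta}\subseteq\mathcal C_{P'}^t .$$
The $Z_j$ are independent. By Hoeffding's inequality and a union bound, the empirical frequencies over $I$ of all sets $\mathcal C_{P'}^{\pm t}$ are within $o_P(1)$ of their expectations. Since $K^{1/4}t\to0$, (b) follows. ∎

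### A.3 Proof of Theorem 3.2

The idea is to stretch the tails of a pure noise vector so slightly that its law hardly changes. We then show that the stretch favors selection at least as much as the signal does.

Throughout, $P$ is a concave sum penalty, $x=Hz$, $\theta$ is a minimizer of the Gaussian problem and $R=R(\theta)$. The formula for $P$ is unchanged by adding a constant vector, so $\theta$ also minimizes $\frac12\|x-\theta\|^2+P(\theta)$ over all of $\mathbb R^K$. The set $\mathcal C_P$ is invariant under adding constant vectors, under $z\mapsto-z$, and under permutations of the non-reference levels. Put $C_0=465$.

**Lemma A.1 (A dominant group).** Let $\tau$ be any number with $\tau_0\le\tau\le\min\{\tau_\rho,\sqrt K\}$, and let $\|x\|^2\le4K$. Then $\theta=H\xi$ for a vector $\xi$ whose support $S$ satisfies $q:=1-|S|/K\ge1-C_0/\tau^2\ge1/2$. Moreover,
$$
\|\theta\|^2\ge q\|\xi\|^2,\qquad F(\theta)\ge q\sum_{r\in S}\rho(|\xi_r|),\tag{A.3}
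$$
$$
\langle z,\theta\rangle=\langle x,\xi\rangle\ge\tfrac12\|\theta\|^2+F(\theta)+g(R)\ge g(R)+(\tau-C_0/\tau)\|\xi\|_1 .\tag{A.4}
$$

*Proof.* Comparison with $0$ gives $\langle x,\theta\rangle\ge\frac12\|\theta\|^2+P(\theta)$, and so $\|\theta\|^2\le16K$. Hence the set
$$B=\{r\ge1:\ |x_r|\le\tau/10,\ |\theta_r|\le\tau/2\}$$
omits at most $1+464K/\tau^2\le C_0K/\tau^2\le K/2$ levels.

Draw $s$ uniformly from $B$, and replace every $\theta_r$ with $r\in B$ by $\theta_s$. In expectation, this preserves $\|\theta\|^2$, $R^2$, and the fusion penalty between $B$ and its complement. By Jensen's inequality the expected group penalty does not increase. The expected increase of the quadratic loss is
$$
\frac1{|B|}\sum_{r<s\text{ in }B}(x_r-x_s)(\theta_r-\theta_s)\le\frac{2\tau}{5K}\sum_{r<s\text{ in }B}|\theta_r-\theta_s| .
$$
The fusion penalty inside $B$ disappears. Since $\rho(t)\ge\tau t-t^2/2\ge\tau t/2$ for $t\le\tau$, this saves at least $\tau/(2K)$ times the last sum. By minimality the sum is zero, so $\theta$ is constant on $B$.

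Subtract this constant to obtain $\xi$. The first part of (A.3) follows from $\|\theta\|^2=\|\xi\|^2-(\sum_r\xi_r)^2/K$. The second follows by counting only the pairs between $S$ and its complement. Finally, $t^2/2+\rho(t)\ge\tau t$ gives (A.4). ∎

**Lemma A.2 (The group term is large).** There are absolute constants $N_0>1$ and $c_1>0$ with the following property. If $K$ is large, $\Pi_P(0)\le1/2$ and $N\ge N_0$, then $g(\Lambda)\ge\Lambda^2$ for $\Lambda=c_1\sqrt N/\tau$.

*Proof.* As $N>1$, we have $\tau_\rho\le\tau$. Choose $t$ with $t/2+\rho(t)/t\le\tau+1/\tau$ and increase it by $2/\tau$. Since $\rho(t)/t$ is nonincreasing, we now have $t\ge2/\tau$ and $t/2+\rho(t)/t\le\tau+2/\tau$.

The number of $r\ge1$ with $\zeta_r\ge\tau+4/\tau$ is binomial with mean of order $N$. Also $|\bar\zeta|\le1/\tau$ with probability tending to one. Take $c_1$ small, $N_0$ large and $m=\lceil c_1^2N\rceil$. Then with probability above $1/2$ there is a set $S$ of $m$ non-reference levels with $(H\zeta)_r\ge\tau+3/\tau$.

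At least one such $\zeta$ lies in $\mathcal C_P$. Testing it against $tH\mathbf 1_S$ gives
$$
mt(\tau+3/\tau)\le mt^2/2+m\rho(t)+g(t\sqrt m).
$$
Thus $g(t\sqrt m)/(t\sqrt m)\ge\sqrt m/\tau\ge\Lambda$. Since $\Lambda\le t\sqrt m$, concavity gives $g(\Lambda)/\Lambda\ge\Lambda$. ∎

**Lemma A.3 (No coordinate is large).** We have $\|\theta\|_\infty\le\|x\|_\infty$. If $g(\Lambda)\ge\Lambda^2>0$, then also $\|\theta\|_\infty\le16\|x\|_\infty\,g(R)/\Lambda^2$.

*Proof.* Clipping the coordinates to $[-\|x\|_\infty,\|x\|_\infty]$ increases no difference between levels. It strictly lowers the loss if it changes anything. This proves the first claim.

Let $\theta\ne0$ and $\kappa=g'(R)/R$, where $g'$ is the right derivative. Concavity gives $g(R')\le g(R)+\frac\kappa2(R'^2-R^2)$ for all $R'\ge0$. Therefore $\beta=\theta-\theta_0\mathbf 1$ minimizes
$$
\tfrac12\|x-\theta_0\mathbf 1-\beta\|^2+\tfrac\kappa2\|\beta\|^2+F(\beta)\quad\text{subject to }\beta_0=0 .\tag{A.5}
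$$
Clipping in (A.5) shows that $\|\beta\|_\infty\le2\|x\|_\infty/(1+\kappa)$. Since $\theta=H\beta$, we get $\|\theta\|_\infty\le4\|x\|_\infty/(1+\kappa)$.

Now $\Lambda^2\le g(\Lambda)\le g(R)+g'(R)\Lambda$, so $g(R)\ge\Lambda^2/2$ or $g'(R)\ge\Lambda/2$. In the second case $1/\kappa\le g(R)/g'(R)^2$, because $g(R)\ge Rg'(R)$. In both cases $1/(1+\kappa)\le4g(R)/\Lambda^2$. ∎

**Lemma A.4 (Stretching the tails).** For $u\ge0$, let $T_u(t)=\operatorname{sign}(t)(|t|-u)_+$ act coordinatewise. For $\epsilon>0$, the total variation distance between the laws of $\zeta+\epsilon T_u(\zeta)$ and $\zeta$ is at most $\epsilon\sqrt{K\bar\Phi(u)}$.

*Proof.* Integration by parts gives $\mathbb ET_u(\zeta_0)^2\le\mathbb E\,\zeta_0T_u(\zeta_0)=2\bar\Phi(u)$. By a change of variables, the Kullback–Leibler divergence in one coordinate is
$$
\epsilon\,\mathbb E\,\zeta_0T_u(\zeta_0)+\tfrac{\epsilon^2}2\mathbb ET_u(\zeta_0)^2-2\bar\Phi(u)\log(1+\epsilon)\le2\epsilon^2\bar\Phi(u).
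$$
Sum over the coordinates and apply Pinsker's inequality. ∎

*Proof of Theorem 3.2.*

**Step 1: Comparison with stretched noise.** Put $u=\tau-(C_0+3)/\tau$ if $\tau_\rho\ge\tau_0$, and $u=0$ otherwise. In both cases $K\bar\Phi(u)\le CN$. Choose $\epsilon=c_2/\sqrt N\le1$, with $c_2$ depending only on $\omega$, so that the law of $\zeta'=\zeta+\epsilon T_u(\zeta)$ is within $\omega/4$ of that of $\zeta$. Put $y=\zeta-T_u(\zeta)$, so that $\|y\|_\infty\le u$.

We will realize the observation under the alternative as $z=\zeta+\Delta$. In each application, the event
$$
\|x\|^2\le4K,\qquad\|\zeta\|_\infty\le2\sqrt{\log K},\qquad|\bar y|\le1/\tau,\qquad|\bar z|\le1/\tau
$$
has probability tending to one, uniformly in $P$. We work on this event.

Suppose $z\notin\mathcal C_P$. Then the minimizer satisfies $\langle z,\theta\rangle>\frac12\|\theta\|^2+P(\theta)$. Put $\Gamma=\langle z-y,\theta\rangle$. If $u=0$, then $y=0$ and $\Gamma\ge g(R)$. If $u>0$, then $\langle y,\theta\rangle=\langle Hy,\xi\rangle\le(u+1/\tau)\|\xi\|_1$ and $\|\theta\|_1\le2\|\xi\|_1$. In that case (A.4) gives
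$$
\Gamma\ge g(R)+\|\theta\|_1/\tau .\tag{A.6}
$$
Since $\zeta'-z=\epsilon(z-y)-(1+\epsilon)\Delta$, the inequality
$$
2|\langle\Delta,\theta\rangle|\le\epsilon\Gamma\tag{A.7}
$$
implies $\langle\zeta',\theta\rangle\ge\langle z,\theta\rangle$, and hence $\zeta'\notin\mathcal C_P$. It therefore suffices to prove (A.7) outside an event of probability $\omega/4$.

**Step 2: Spikes.** Suppose first that $\mu^2\le\frac12\log K$. Here the usual mixture argument applies (see Baraud, 2002). Place the spike at a uniformly chosen non-reference level, which does not change the selection probability. The $\chi^2$ divergence of this mixture from $N(0,I_K)$ is $(e^{\mu^2}-1)/(K-1)\to0$, which proves the claim.

Now let $\mu^2>\frac12\log K$ and take $\Delta=\mu e_1$. The hypothesis forces $N\ge N_0$, and $\|x\|_\infty\le8\mu$. Lemmas A.2 and A.3 give
$$
2\mu|\theta_1|\le\frac{256\,\mu^2\tau^2}{c_1^2N}\,\Gamma .
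$$
So (A.7) holds when $\mu^2$ is at most a small multiple of $\sqrt N/\tau^2$. This proves the first claim of (a). It also proves the second if $\tau_\rho<\tau_0$, because $\tau=\tau_0$ is then a constant.

It remains to treat $L_0$-FGL with $\tau_\rho=\tau$ and $\frac12\log K<\mu^2\le c\sqrt N$. Insert $x=y-\bar z\mathbf 1+T_u(\zeta)+\mu e_1$ in (A.4). Hölder's inequality gives
$$
\lambda R\le\langle T_u(\zeta)+\mu e_1,\xi\rangle\le\big(|S|^{1/4}\|T_u(\zeta)\|_4+\mu\big)\|\xi\| .
$$
Here $\lambda\ge\Lambda$ by Lemma A.2, and $R\ge\|\theta\|\ge\|\xi\|/\sqrt2>0$. Also $\mu\tau\le2\mu^2\le2c\sqrt N$, so $\mu\le\Lambda/2$ for small $c$. It follows that $|S|^{1/4}\|T_u(\zeta)\|_4\ge\Lambda/5$.

On the other hand, $\mathbb E\|T_u(\zeta)\|_4^4\le48K\bar\Phi(u)/u^4\le CN/\tau^4$. By Markov's inequality, $|S|\ge c_3N$ outside an event of probability $\omega/4$, where $c_3$ depends only on $\omega$. By (A.3), (A.4) and (A.6),
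$$
\tau^2|S|/4\le F(\theta)\le\langle z,\theta\rangle\le\Gamma+\tau\|\theta\|_1\le2\tau^2\Gamma .
$$
Thus $\epsilon\Gamma\ge c_2c_3\sqrt N/8$. Since $2\mu|\theta_1|\le16\mu^2\le16c\sqrt N$, (A.7) holds for small $c$.

**Step 3: Splits.** By the symmetries of $\mathcal C_P$, we may take $\sigma$ uniform among the balanced sign vectors.

Suppose first that $\tau_\rho<\tau_0$. Then $N$ is of order $K$ and $K\delta^4\to0$. With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$ divergence of the mixture from $N(0,I_K)$ is
$$
\mathbb Ee^{\delta^2\langle\sigma,\sigma'\rangle}-1\le\cosh(2\delta^2)^{K/2}-1\le e^{K\delta^4}-1\to0 .
$$
Here we used that the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4).

Now let $\tau_\rho\ge\tau_0$ and write $z=\tilde\zeta+\delta\sigma$, with $\tilde\zeta$ standard Gaussian and independent of $\sigma$. Draw $W\sim\operatorname{Bin}(K,1/2)$ independently. Flip $|W-K/2|$ uniformly chosen entries of $\sigma$ of the appropriate sign, so that the resulting vector $\tilde\sigma$ has $W$ positive entries. Then $\tilde\sigma$ has i.i.d. uniform signs. The vector $\tilde z=\tilde\zeta+\delta\tilde\sigma$ therefore has i.i.d. entries with distribution function $G_\delta(t)=\frac12\Phi(t-\delta)+\frac12\Phi(t+\delta)$.

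Let $Q_\delta=G_\delta^{-1}\circ\Phi$, and define the standard Gaussian vector $\zeta$ by $\tilde z_r=Q_\delta(\zeta_r)$. Implicit differentiation gives $\partial_\delta Q_\delta(t)=\tanh(\delta Q_\delta(t))$, with $Q_0(t)=t$. Hence $|Q_\delta(t)-t|\le(e^{\delta^2/2}-1)|t|\le\delta^2|t|$ for $\delta\le1$.

We have $\Delta=(\tilde z-\zeta)+\delta(\sigma-\tilde\sigma)$. The first part contributes at most $2\delta^2\sqrt{\log K}\,\|\theta\|_1$ to $|\langle\Delta,\theta\rangle|$. For the second, condition on $(\sigma,\tilde\zeta)$, which fixes $z$ and $\theta$. Each entry is flipped with conditional probability at most $K^{-1/2}$. Outside an event of probability $\omega/4$, this part therefore contributes at most $8\delta\|\theta\|_1/(\omega\sqrt K)$. Using (A.6), $\tau^2\le2\log K$ and $\tau^2N\le K$, we obtain
$$
|\langle\Delta,\theta\rangle|\le\Big(3c+\frac{8\delta}\omega\Big)\frac\Gamma{\sqrt N}.
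$$
As $\delta^2\le c/\log K$, (A.7) holds for small $c$. ∎

### A.4 Proof of Theorem 3.3

We compare the selection event with a test based on thresholded sums of squares, a type of statistic that goes back to Fan (1996). Choose $\tau_\rho=\tau$ with $K\bar\Phi(\tau)=N=K^a$. Then $\tau^2$ is of order $\log K$. Since $a<2/3$,
$$
\tau^2N^2/K+\tau^2N/\sqrt K=o(\sqrt N).\tag{A.8}
$$

**Step 1: Choice of $\lambda$.** Put $V(z,s)=\sum_{r\ge1}(z_r^2-s)_+$ and $m(s)=\mathbb EV(\zeta,s)$. We have
$$V(\zeta,s)=\int_s^\infty\#\{r\ge1:\zeta_r^2>t\}\,dt .$$
For $t\ge\tau^2$, the count has mean and variance at most $2Ne^{-(t-\tau^2)/2}$. So for $s\ge\tau^2$,
$$
m(s)\le4Ne^{-(s-\tau^2)/2},\qquad|m'(s)|\le2N,\qquad\mathbb E\sup_{s\ge\tau^2}|V(\zeta,s)-m(s)|\le6\sqrt N .
$$
Let $A=24/\alpha$ and define
$$
\lambda^2=\sup_{s>\tau^2}\,(1-\tau^2/s)\big(m(s)+A\sqrt N\big).
$$
At $s=\tau^2+1$ the expression is at least $cN/\tau^2$. At $s=\tau^2+t$ it is at most $4Nte^{-t/2}/\tau^2+A\sqrt N$, and $\sqrt N=o(N/\tau^2)$. Hence the supremum is attained at some $s^*\in(\tau^2,\tau^2+C]$, and $\lambda^2\le CN/\tau^2$.

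For a nonempty set $S$ of levels put $D_S=\lambda+\tau\sqrt{|S|}$. Direct minimization gives
$$
D_S^2=\min_{s>\tau^2}\Big\{\frac{\lambda^2}{1-\tau^2/s}+s|S|\Big\}.\tag{A.9}
$$
Below we work on the event where $|\bar\zeta|\le\tau/\sqrt K$, $|\zeta_0|\le\tau$ and $\|\zeta\|^2\le4K$. Its probability tends to one.

**Step 2: Admissibility.** Suppose $z=\zeta\notin\mathcal C_P$, and take $\xi\ne0$ and $S$ from Lemma A.1. Since $R\ge\|\theta\|$,
$$
\langle x,\xi\rangle\ge\tfrac12\|\theta\|^2+\lambda\|\theta\|+\tfrac12q\tau^2|S|\ge\|\theta\|\big(\lambda+\tau\sqrt{q|S|}\big)\ge q\|\xi\|D_S .
$$
Therefore $\|x_S\|\ge qD_S$, and
$$
\|\zeta_S\|\ge(1-|S|/K-K^{-1/2})D_S .\tag{A.10}
$$
Using $|S|/K\le C_0/\tau^2$ in (A.10) gives $\|\zeta_S\|^2\ge(\tau^2-2C_0-1)|S|$. Consequently,
$$|S|\le\sum_r(\zeta_r^2-\tau^2+2C_0+2)_+=O_P(N).$$
Insert this improved bound in (A.10). By (A.8), $\|\zeta_S\|^2\ge D_S^2-o_P(\sqrt N)$. At the minimizing $s$ in (A.9),
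$$
V(\zeta,s)\ge\|\zeta_S\|^2-s|S|\ge m(s)+A\sqrt N-o_P(\sqrt N).
$$
By Markov's inequality, $\sup_{s\ge\tau^2}|V(\zeta,s)-m(s)|$ exceeds $A\sqrt N/2$ with probability at most $\alpha/2$. Thus $\Pi_P(0)\le\alpha$ for large $K$.

**Step 3: A sufficient condition for selection.** Suppose $z=\vartheta+\zeta\in\mathcal C_P$, and let $S$ be a nonempty set of non-reference levels. Let $x_S$ be extended by zeros, and test $z$ against $tHx_S$ for $t>0$. This gives
$$t\|x_S\|^2\le\tfrac12t^2\|x_S\|^2+\lambda t\|x_S\|+\tfrac12\tau^2|S| .$$
Optimizing over $t$ shows that $\|x_S\|\le D_S$. Since $z=x+\bar\zeta\mathbf 1$, we get $\|z_S\|\le(1+K^{-1/2})D_S$.

From now on fix $s=(1+K^{-1/2})^2s^*$. By (A.9) and (A.8),
$$
V(z,s)\le(1+K^{-1/2})^2\big(m(s^*)+A\sqrt N\big)\le m(s)+2A\sqrt N .\tag{A.11}
$$
So the factor is selected whenever (A.11) fails.

**Step 4: Mean and variance.** Let $\psi(t)=(t^2-s)_+$, let $\zeta_1$ be standard normal, and put $M(\mu)=\mathbb E\psi(\zeta_1+\mu)-\mathbb E\psi(\zeta_1)$. This function is even, and
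$$
M''(\mu)=2\,\mathbb P\big((\zeta_1+\mu)^2>s\big)+2\sqrt s\,\{\varphi(\sqrt s-\mu)+\varphi(\sqrt s+\mu)\}.
$$
Distinguishing $|\mu|\le\sqrt s$ from $|\mu|>\sqrt s$ shows that $M''\ge\min\{2\sqrt s\,\varphi(\sqrt s),1\}\ge c\tau^2N/K$. Together with $\psi(t)\ge t^2-s$ and $\mathbb E\psi(\zeta_1)\le1$, this gives
$$
M(\mu)\ge\max\{c\tau^2N\mu^2/K,\ \mu^2-s\}.\tag{A.12}
$$
We also claim that
$$
\operatorname{Var}\psi(\zeta_1+\mu)\le CN/K+CsM(\mu).\tag{A.13}
$$
For $|\mu|>2\sqrt s$, the variance is at most $\operatorname{Var}((\zeta_1+\mu)^2)=2+4\mu^2\le8M(\mu)$. For $|\mu|\le2\sqrt s$, the bound $\mathbb E(\zeta_1^2\mid\zeta_1>t)\le2+t_+^2$ gives
$$
\frac{d^2}{d\mu^2}\mathbb E\psi(\zeta_1+\mu)^2\le12\,\mathbb E\big[(\zeta_1+\mu)^2\,1\{(\zeta_1+\mu)^2>s\}\big]\le CsM''(\mu).
$$
Integrate twice from $0$, where both first derivatives vanish and $\mathbb E\psi(\zeta_1)^2\le CN/K$. This proves (A.13).

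Put $M_\vartheta=\sum_{r\ge1}M(\vartheta_r)$. Then $V(z,s)$ has mean $m(s)+M_\vartheta$ and variance at most $CN+CsM_\vartheta$. Suppose $M_\vartheta\ge A'\sqrt N$ for a sufficiently large constant $A'$. As $s=o(\sqrt N)$, Chebyshev's inequality shows that (A.11) has probability at most $\alpha/2$. Hence $\Pi_P(\vartheta)\ge1-\alpha$.

Finally, let $S_\vartheta=\{r:\vartheta_r\ne\vartheta_0\}$. Then
$$
\sum_{r\ge1}\vartheta_r^2\ge\tfrac12\|\vartheta\|^2\ \text{ if }|S_\vartheta|\le K-2,\qquad\sum_{r\in S_\vartheta}\vartheta_r^2\ge\tfrac12\|\vartheta\|^2\ \text{ if }|S_\vartheta|\le K/2 .\tag{A.14}
$$
The first bound holds because some other coordinate equals $\vartheta_0$. The second follows from $\sum_r\vartheta_r=0$ and the Cauchy–Schwarz inequality.

By (A.12), $M_\vartheta\ge c\tau^2N\|\vartheta\|^2/K$ for $k\le K-2$, and $M_\vartheta\ge\frac12\|\vartheta\|^2-ks$ for $k\le K/2$. These give the two bounds on $E_k$. For $k>K/2$, the bound $K/(\sqrt N\log K)$ is the smaller one anyway. ∎

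### A.5 Proof of Theorem 3.4

**Parts (a) and (b).** By definition, $\mathcal L(P)^2\ge E_1E_{K/2}/(\sqrt K\log K)$. So (3.1) gives both lower bounds. Theorem 3.3 with $a=1/2$ gives
$$E_k\le C\min\{K^{1/4}+k\log K,\ K^{3/4}/\log K\},$$
which is the upper bound in (a).

**Part (c).** For the group lasso, $\tau_\rho=0$ and $N$ is of order $K$. Theorem 3.2(a) gives $E_1\ge c\sqrt K$. If $g=0$, Lemma A.2 forces $N<N_0$, and Theorem 3.2(b) gives $E_{K/2}\ge cK/\log K$.

**Part (d).** For $P=\min\{\lambda R,F\}$ we have $\mathcal C_P=\mathcal C_{\lambda R}\cap\mathcal C_F$. Since $\langle z,\theta\rangle=\langle x,\theta-\theta_0\mathbf 1\rangle$,
$$\mathcal C_{\lambda R}=\Big\{z:\sum_{r\ge1}x_r^2\le\lambda^2\Big\}.$$
With $E'=\sum_{r\ge1}\vartheta_r^2$, this sum of squares has mean in $[K-2+E',K+E']$ and variance at most $2K+4E'$. Take $\lambda^2=K+2\sqrt{K/\alpha}$. By Chebyshev's inequality, $\Pi_{\lambda R}(0)\le\alpha/2$. With (A.14), the same inequality gives $E_k(P)\le C\sqrt K$.

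For $F$ take $\tau_\rho=2\sqrt{\log K}$, and apply Lemma A.1 with this value. If $z\notin\mathcal C_F$ and $\|x\|^2\le4K$, then (A.4) gives $\|x\|_\infty\ge\tau_\rho-C_0/\tau_\rho$. Hence $\Pi_F(0)\to0$, and $P$ is admissible.

Conversely, testing against $x_rHe_r$ shows that $z\notin\mathcal C_F$ as soon as $|x_r|>\tau_\rho$ for some $r$. For $k\le K/2$, (A.14) gives $\|\vartheta\|_\infty^2\ge\|\vartheta\|^2/(2k)$, and so $E_k(P)\le Ck\log K$. For larger $k$ the benchmark equals $\sqrt K$. ∎

### A.6 Proof of Theorem 3.6

Apply Theorem 3.1(b) to each third of the factors. Uniformly over the tuning, $FP$ and $FN$ are then within $o_P(1)$ of their values in the Gaussian problem. Tunings with $\Pi_P(0)\ge1/3$ therefore have $FP\ge1/3-o_P(1)$.

Consider a tuning with $\Pi_P(0)<1/3$, and fix $\omega>0$. Since $s_1s_2=o(K/\log K)$, for large $K$ the $L_0$-FGL hypothesis of Theorem 3.2(a) or the hypothesis of Theorem 3.2(b) holds, whatever the value of $N$. So half of the influential factors have $\Pi_P(\theta_j^*)\le1/3+\omega$. This gives $FN\ge1/3-\omega/2-o_P(1)$ uniformly, and $\omega$ was arbitrary. ∎

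### A.7 Proof of Theorem 3.7

Fix $K$ and $\zeta$, and let $\mu\to\infty$. Every minimizer satisfies $\frac12\|x-\theta\|^2\le P(x)=O(\mu)$. Hence $R\ge\|\theta\|\to\infty$ and $\kappa=\lambda/R\to0$.

Suppose that all levels other than level $1$ are fused, so that $\beta_r=0$ for $r\ge2$ in (A.5). Changing one such $\beta_r$ to $(x_r-\theta_0)/(1+\kappa)$ lowers the quadratic part by $(x_r-\theta_0)^2/\{2(1+\kappa)\}$. It raises $F$ by at most $\tau_\rho^2/2$. Thus $|x_r-\theta_0|\le\tau_\rho\sqrt{1+\kappa}$ for all $r\ge2$.

By the hypothesis and Fatou's lemma, the range of $\zeta_2,\dots,\zeta_{K-1}$ is at most $2\tau_\rho$ with probability at least $1/2$. On that event their maximum is at most $\tau_\rho$ or their minimum is at least $-\tau_\rho$. Consequently,
$$
\tfrac12\le2\exp\{-(K-2)\bar\Phi(\tau_\rho)\},
$$
and so $N\le2$ for large $K$. Theorem 3.2(b) now gives $E_{K/2}\ge cK/\log K$, which proves the claim. ∎
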